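# On Submodular Prophet Inequalities without Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In the submodular prophet inequality model of Rubinstein and Singla, as developed by Chekuri and Livanos, an online algorithm selects from the outcomes of independent random variables subject to a packing constraint. When the objective is not monotone, the problem remains non-trivial after the constraint is removed. Two classical results suggest that the ratio should then be $1/2$: the single-item prophet inequality and the double greedy algorithm. We ask whether the factor $1/2$ lost to uncertainty and the factor $1/2$ lost to computation can be paid at the same time.

The answer depends on the arrival order. In random order we give a $1/2$-competitive algorithm for every non-negative submodular function. It can be implemented in polynomial time with ratio $1/2-\varepsilon$, which is optimal in the value oracle model. Earlier work gives $0.4641$. In adversarial order we show that $1/2$ is unattainable even with unlimited computation, and that polynomially many queries cannot beat $8/17$.

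## 1 Introduction

A gambler who sees independent non-negative rewards one at a time, and may keep one of them, can guarantee half of the expected maximum. This is the prophet inequality of Krengel and Sucheston [13], and the constant is tight. If the rewards arrive in uniformly random order the constant improves; this is the prophet secretary problem [8]. Both results have been extended to the selection of several items and to non-additive objectives.

**Submodular prophet inequalities.** Rubinstein and Singla [15] proposed the following model. There are independent random variables $X_1,\dots,X_n$ with known distributions on disjoint finite sets $\mathcal U_1,\dots,\mathcal U_n$. A non-negative submodular function $f$ is defined on $\mathcal U=\bigcup_i\mathcal U_i$. The variables are revealed one by one, and each outcome must be accepted or rejected on arrival. The accepted variables must satisfy a downward-closed constraint, and the benchmark is a prophet who chooses after seeing everything.

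Chekuri and Livanos [5] obtained small constants for many constraints. They call the problem *Submodular Prophet Inequality* (SPI) when the order is adversarial, and *Submodular Prophet Secretary* (SPS) when it is uniformly random.

We study the case with *no constraint*. Let $R=\{X_1,\dots,X_n\}$ and $f_{\max}(Y)=\max_{S\subseteq Y}f(S)$. The prophet's value is
$$\mathrm{OPT}=\mathbb E[f_{\max}(R)].$$
An algorithm is $\alpha$-competitive if its accepted set $T$ satisfies $\mathbb E[f(T)]\ge\alpha\,\mathrm{OPT}$. The function $f_{\max}$ is the one through which [15, 5] define a correlation gap for non-monotone functions. Our question is how much of its expectation can be collected online.

There are two obstacles. The first is computational. If all variables are deterministic, we have unconstrained submodular maximization. There the double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz [4] achieves $1/2$, and Feige, Mirrokni and Vondrák [9] showed that $1/2+\varepsilon$ requires exponentially many value queries.

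The second obstacle is uncertainty. Suppose that an element $h$ appears with certainty, and afterwards an element $u$ appears with probability $q$. Using the name of an element for its indicator, let
$$f=h+\tfrac1q\,u(1-h). \tag{1}$$
Every online algorithm earns at most $1$, while the prophet earns $2-q$. So each obstacle alone limits the ratio to $1/2$. It is not clear what they cost together.

**Motivation and technical challenges.** The approach of [15, 5] relaxes the prophet to the concave closure $f^+(x)$, where $x$ is the vector of her marginals. One then looks for a point $y\le x$ at which the multilinear extension $F$ is large. Chekuri and Livanos obtain $F(y)\ge f^+(x)/e$.

An inequality of Aggarwal and Du [2, Theorem 4.2], averaged over the prophet's choices, improves the constant to $2\sqrt3-3>0.4641$. Accepting each element with overall probability $y_e$ earns at least $F(y)$ by submodular dominance [14]. This gives ratio $0.4641$ in any order, the best explicit bound we know for our problem. A better algorithm for general downward-closed polytopes would help only a little, since none with polynomially many queries has ratio above $0.4705$ [3]; see also [18]. To reach $1/2$ we must use more about the prophet than her marginals, and the algorithm must react to what it sees.

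### 1.1 Our contributions

**Random order.** Our main result is that in random order the two obstacles together cost no more than the computational one alone.

**Theorem 1.1.** *Unconstrained SPS has a $1/2$-competitive algorithm for every non-negative submodular function. Given the distributions and a value oracle for $f$, ratio $1/2-\varepsilon$ can be achieved in time polynomial in $|\mathcal U|$ and $1/\varepsilon$.*

By [9], the constant is optimal among algorithms that make subexponentially many queries.

Both assumptions of the model are needed. Without prior knowledge of the input, Abdi et al. [1, Theorem 1.7] show that no random-order algorithm exceeds $0.4971$, even with no constraint and unlimited computation. Our next results concern the order.

**Adversarial order.** Example (1) suggests that an algorithm with unlimited computation might achieve $1/2$ in every order, as in the single-item problem. This is false.

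**Theorem 1.2.** *There is an instance of unconstrained SPI with $44$ variables, in a fixed and known order, on which every online algorithm earns strictly less than $\mathrm{OPT}/2$.*

The margin in this proof is very small, and we do not estimate it. For efficient algorithms the separation is larger.

**Theorem 1.3.** *For every fixed $\varepsilon>0$, a $(8/17+\varepsilon)$-competitive algorithm for unconstrained SPI needs $2^{\Omega(n)}$ value queries, even when the order is fixed and known.*

| Arrival order | Earlier ratio | New ratio | Upper bound, polynomial queries | Upper bound, unlimited queries |
|---|---|---|---|---|
| Random | $0.4641$ | $1/2$ (Theorem 1.1) | $1/2$ [9] | – |
| Adversarial | $0.4641$ | – | $8/17$ (Theorem 1.3) | $<1/2$ (Theorem 1.2) |

*Table 1: Competitive ratios for non-negative submodular functions with no constraint.*

**Small probabilities.** The difficulty comes from elements that are likely to appear.

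**Proposition 1.4.** *If every element appears with probability at most $p$, then accepting everything is $(1-p)$-competitive.*

In particular, one cannot assume that all probabilities are small. Appendix C of [5] (July 2021 version) arranges this by splitting an element into interchangeable copies. That is valid for monotone functions. But if the element has a negative marginal value, then its first copy has a negative marginal value and its second has marginal value zero, so submodularity is lost. Proposition 1.4 and example (1) show that no other ratio-preserving reduction of this kind exists for general functions.

### 1.2 Brief overview of technical ideas

*Random order.* We start from the analysis of double greedy [4]. It tracks three sets: the accepted set $T$, an upper set consisting of $T$ and all unprocessed elements, and a hybrid of $T$ with the optimum. The loss in the hybrid is paid for by half the gains in the other two.

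With random arrivals there is no good choice of upper set. Including every possible future element overstates the importance of unlikely ones. Including a sample of the future fails for a different reason. An element such as $h$ in (1) does enormous damage with small probability, and its expected marginal value hides this.

We make two changes. First, our upper set contains every element of probability above $1/2$ and *two* independent samples of the future. We then add whichever further elements *minimize* $f$. The second sample produces a gain proportional to the fluctuation of the damage. The minimization ensures that we also gain when a harmful element fails to appear.

Second, some elements still cause a deficit, and we let other elements pay for it. The unexpected damage done by likely elements can be charged to the unlikely elements that the prophet selects. This charging balances only when summed over all future variables. In random order each of them is equally likely to come next, so this sum is what matters.

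*Adversarial order.* Against the prophet of (1), a $1/2$-competitive algorithm can accept $h$ with probability at most $1/2$. We use elements at many probability scales to force the algorithm to do nearly all of its work on a single event of probability $1/2$. On that event it must then nearly match a prophet, which it cannot do. Theorem 1.3 combines (1) with the hiding technique of [9, 17].

### 1.3 Other related work

Qiu and Singla [14] improved the constants of [5] under constraints. Prophet secretary inequalities for matroids and auctions appear in [7].

Du [6] compares $f^+(x)$ with the best value of $F$ below $x$, and shows that the worst ratio is $1/2$ for quadratic functions. For those functions, ratio $1/2$ is therefore attainable in every order. The function in Theorem 1.2 has degree three.

The constant $8/17$ is the hardness bound of Feldman and Kuhnle [10] for offline maximization under a matroid constraint. The building blocks of our hard instances, such as $u(1-h)$ and $h(1-ab)$, appear in [2, Theorem 3.4]. Theorem 1.3 is an adaptation of these ideas in which arrival order takes the place of the constraint.

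**Organization.** Section 2 fixes notation. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 proves Theorems 1.2 and 1.3. The polynomial-time implementation is in Appendix A, and Proposition 1.4 is proved in Appendix B.

## 2 Preliminaries

We write $f(e\mid Y)=f(Y+e)-f(Y)$, $[x]_+=\max\{x,0\}$ and $[x]_-=\max\{-x,0\}$. For $e\in\mathcal U_i$, let $D(e)=\Pr[X_i=e]$, which we assume is positive. An element that "appears with probability $q$" is modeled by a variable whose other outcome is a dummy element that $f$ ignores.

We use two standard consequences of submodularity:
$$f(Y\cup B)\le f(Y)+\sum_{e\in B}f(e\mid Y)\qquad\text{if }B\cap Y=\emptyset, \tag{2}$$
$$f(Y\setminus B)\le f(Y)-\sum_{e\in B}f(e\mid Y-e)\qquad\text{if }B\subseteq Y. \tag{3}$$

**Definition 2.1 (Interval minimum).** For $P\subseteq Q\subseteq\mathcal U$ and $e\notin Q$, let
$$m(P,Q)=\min_{P\subseteq Y\subseteq Q}f(Y),\qquad \Delta_e(P,Q)=m(P,Q)-m(P+e,Q+e).$$

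Both quantities can be computed in polynomial time by submodular function minimization [11]. Note that $\Delta_e(Y,Y)=-f(e\mid Y)$. The next lemma is a special case of results of Topkis [16].

**Lemma 2.2.** *Let $P\subseteq Q$ and $P'\subseteq Q'$, with $P\subseteq P'$, $Q\subseteq Q'$ and $e\notin Q'$. Then $\Delta_e(P,Q)\le\Delta_e(P',Q')$.*

*Proof.* Choose $P\subseteq Y\subseteq Q$ with $f(Y+e)=m(P+e,Q+e)$, and $P'\subseteq Y'\subseteq Q'$ with $f(Y')=m(P',Q')$. Then $Y\cap Y'$ lies between $P$ and $Q$, and $Y\cup Y'$ lies between $P'$ and $Q'$. Hence
$$f(Y+e)+f(Y')\ge f(Y\cap Y')+f((Y\cup Y')+e)\ge m(P,Q)+m(P'+e,Q'+e).$$
Rearranging gives the claim. ∎

## 3 The Algorithm for Random Order

Call an element $e$ *common* if $D(e)>1/2$, and *rare* otherwise. Let $C$ be the set of common elements.

Consider a moment between two arrivals. Let $T$ be the set accepted so far and $I$ the set of indices not yet seen. Put $V=\bigcup_{j\in I}\mathcal U_j$ and $V_{-i}=V\setminus\mathcal U_i$. Let $R'$ be an independent copy of $R$, used only in the analysis. Expectations in this section are conditional on the history, under which the unseen variables are still independent with their original distributions.

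**Definition 3.1 (Damage).** For $i\in I$, $e\in\mathcal U_i$ and $Z\subseteq\mathcal U$, the *damage* of $e$ against $Z$ is
$$\delta_e(Z)=\Delta_e\big(T\cup((C\cup Z)\cap V_{-i}),\;T\cup V_{-i}\big).$$
We also set
$$a_e=f(e\mid T),\qquad \mu_e=\mathbb E[\delta_e(R)],\qquad \nu_e=\mathbb E[\delta_e(R\cup R')].$$

The random variables $\delta_e(R)$ and $\delta_e(R\cup R')$ do not depend on the $i$-th variable of either sample.

**Lemma 3.2.** *For $i\in I$ and $e\in\mathcal U_i$:*

1. *$-a_e\le\delta_e(Z)\le\delta_e(Z')$ whenever $Z\subseteq Z'$.*
2. *If $T\subseteq Y\subseteq T\cup(R\cap V_{-i})$, then $-\delta_e(R)\le f(e\mid Y)\le a_e$.*
3. *$\mathbb E\big[[\delta_e(R)-\mu_e]_+\big]\le\nu_e-\mu_e$.*

*Proof.* Parts 1 and 2 follow from Lemma 2.2, since $-a_e=\Delta_e(T,T)$ and $-f(e\mid Y)=\Delta_e(Y,Y)$. By part 1 and Jensen's inequality over $R'$,
$$\nu_e\ge\mathbb E[\max\{\delta_e(R),\delta_e(R')\}]\ge\mathbb E[\max\{\delta_e(R),\mu_e\}],$$
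which is part 3. ∎

The algorithm uses an estimate $\hat\mu_e$ of $\mu_e$. If running time is not a concern, it takes $\hat\mu_e=\mu_e$.

**Algorithm 1.** Start with $T=\emptyset$ and $I=[n]$. When $X_i$ arrives with outcome $e$, compute $a_e$ and $\hat\mu_e$. Add $e$ to $T$ with probability
$$
r_e=\begin{cases}
0 & \text{if } a_e\le0,\\
1 & \text{if } a_e>0,\ e\text{ is rare, and }\hat\mu_e\le a_e,\\
2/3 & \text{if } a_e>0,\ e\text{ is rare, and }\hat\mu_e> a_e,\\
1 & \text{if } a_e>0,\ e\text{ is common, and }\hat\mu_e\le 0,\\
\min\{2/3,\ a_e/(a_e+\hat\mu_e)\} & \text{if } a_e>0,\ e\text{ is common, and }\hat\mu_e>0.
\end{cases}
$$
Then remove $i$ from $I$.

## 4 Analysis

Let $S\subseteq R$ be the prophet's set, with ties broken by a fixed rule. Define the hybrid set $O=T\cup(S\cap V)$ and the potential
$$\Phi=f(O)+\tfrac12 f(T)+\tfrac12\Psi,\qquad \Psi=m\big(T\cup((C\cup R\cup R')\cap V),\;T\cup V\big).$$
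Before the first arrival, $\mathbb E[\Phi]\ge\mathbb E[f(S)]=\mathrm{OPT}$ because $f$ is non-negative. After the last arrival, $\Phi=2f(T)$. We show that $\Phi$ does not decrease in expectation, apart from estimation errors.

In Sections 4.1–4.3 we fix the history before some arrival. We also fix estimates $\hat\mu_e$ for all $e\in V$, drawn with fresh randomness, so that every $r_e$ is a constant. The next index is uniform in $I$ and independent of $R$ and $R'$.

### 4.1 The change in potential

For $e\in R\cap V$, define
$$s_e=f(e\mid O-e),\qquad \ell_e=(\mathbf 1[e\in S]-r_e)\,s_e .$$
Since $R$ contains one element from each $\mathcal U_i$, Lemma 3.2 gives
$$-\delta_e(R)\le s_e\le a_e. \tag{4}$$
For $e\in V$, let $z_e=\min\{1,2D(e)\}$ and
$$G_e=\tfrac12\,r_ea_e+\tfrac12\Big(\frac{z_e}{D(e)}-r_e\Big)\nu_e .$$

**Lemma 4.1.** *The expected change of $\Phi$ in the next step is at least*
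$$\frac1{|I|}\sum_{e\in V}D(e)\big(G_e-\mathbb E[\ell_e\mid e\in R]\big).$$

*Proof.* Condition on the next index being $i$. If $X_i=e$, the new hybrid set is $O+e$ with probability $r_e$ and $O-e$ otherwise. So the expected change of $f(O)$ is $-\sum_{e\in\mathcal U_i}D(e)\,\mathbb E[\ell_e\mid e\in R]$. The expected change of $f(T)$ is $\sum_{e\in\mathcal U_i}D(e)r_ea_e$.

It remains to bound the change of $\Psi$. Let
$$P=T\cup((C\cup R\cup R')\cap V_{-i}),\qquad Q=T\cup V_{-i}.$$
The new value of $\Psi$ is $m(P,Q)$ if the outcome is rejected, and $m(P,Q)-\delta_e(R\cup R')$ if $e$ is accepted. The outcome and the decision are independent of $P$. Hence the expected new value is
$$\mathbb E[m(P,Q)]-\sum_{e\in\mathcal U_i}D(e)r_e\nu_e .$$

For the old value, let $A$ consist of the elements $e\in\mathcal U_i$ that lie in $C\cup R\cup R'$ or have $\nu_e>0$. Every set between $P\cup A$ and $Q\cup A$ is a candidate in the minimum that defines $\Psi$. Adding the elements of $A$ one at a time and applying Lemma 2.2, we get
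$$\Psi\le m(P\cup A,Q\cup A)\le m(P,Q)-\sum_{e\in A}\delta_e(R\cup R').$$
The set $A$ is independent of $P$. If $\nu_e>0$, then $\Pr[e\in A]=1\ge z_e$. If $\nu_e\le0$, then $\Pr[e\in A]\le z_e$. In both cases $\Pr[e\in A]\,\nu_e\ge z_e\nu_e$. Thus the expected old value is at most $\mathbb E[m(P,Q)]-\sum_{e\in\mathcal U_i}z_e\nu_e$.

The expected change of $\Psi$ is therefore at least $\sum_{e\in\mathcal U_i}(z_e-D(e)r_e)\nu_e$. Combine the three terms and average over $i\in I$. ∎

### 4.2 Credits

Individual terms in Lemma 4.1 can be negative. To balance them, we give each $e\in R\cap V$ a credit:
$$
c_e=\begin{cases}
\tfrac12\,[-s_e-\delta_e(\emptyset)]_+ & \text{if $e$ is common and } e\notin S,\\[2pt]
-\tfrac12\big([a_e]_+-[\delta_e(R)]_-\big) & \text{if $e$ is rare and } e\in S,\\[2pt]
0&\text{otherwise.}
\end{cases}
$$
A common element that the prophet rejects receives half of the harm it does to the hybrid set beyond its baseline damage $\delta_e(\emptyset)$. The rare elements that the prophet selects pay for this.

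**Lemma 4.2.** *For every realization, $\sum_{e\in R\cap V}c_e\le0$.*

*Proof.* Let $B=\{h_1,\dots,h_k\}$ be the set of common elements with positive credit, and let $B_j=\{h_1,\dots,h_j\}$. Let $L$ be the set of rare elements of $S\cap V$, and let $P=O\setminus L$. We must show that
$$\sum_{h\in B}\big(-s_h-\delta_h(\emptyset)\big)\le\sum_{u\in L}\big([a_u]_+-[\delta_u(R)]_-\big). \tag{5}$$

Since $B$ is disjoint from $O$, inequality (2) gives
$$-\sum_{h\in B}s_h\le f(O)-f(O\cup B).$$

Suppose $h_j\in\mathcal U_i$. No other element of $R$ lies in $\mathcal U_i$, so
$$P\cup B_{j-1}\subseteq T\cup(C\cap V_{-i}),\qquad O\cup B_{j-1}\subseteq T\cup V_{-i}.$$
By Lemma 2.2, $\delta_{h_j}(\emptyset)\ge\Delta_{h_j}(P\cup B_{j-1},\,O\cup B_{j-1})$. These lower bounds telescope:
$$\sum_{h\in B}\delta_h(\emptyset)\ge m(P,O)-m(P\cup B,O\cup B).$$
Hence the left side of (5) is at most
$$\big(f(O)-m(P,O)\big)-\big(f(O\cup B)-m(P\cup B,O\cup B)\big). \tag{6}$$

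Every $Y$ between $P$ and $O$ contains $T$. By (2),
$$f(O)-f(Y)\le\sum_{u\in O\setminus Y}a_u\le\sum_{u\in L}[a_u]_+ .$$
This bounds the first bracket in (6) from above.

For the second bracket, let $L'=\{u\in L:\delta_u(R)<0\}$. The set $(O\cup B)\setminus L'$ lies between $P\cup B$ and $O\cup B$. By (3) and part 2 of Lemma 3.2,
$$f(O\cup B)-m(P\cup B,O\cup B)\ge\sum_{u\in L'}f\big(u\mid (O\cup B)-u\big)\ge\sum_{u\in L}[\delta_u(R)]_- .$$
Substituting both bounds in (6) proves (5). ∎

### 4.3 Every element breaks even

**Lemma 4.3.** *For every $e\in V$,*
$$\mathbb E[\ell_e-c_e\mid e\in R]\le G_e+\tfrac32|\hat\mu_e-\mu_e| .$$

*Proof.* We drop the subscript $e$ and write $\delta=\delta_e(R)$, $\delta_0=\delta_e(\emptyset)$ and $\sigma=\nu-\mu$. Conditioning on $e\in R$ does not change the distribution of $\delta$. By Lemma 3.2,
$$-a\le\delta_0\le\delta,\qquad \delta_0\le\mu\le\nu,\qquad \mathbb E\big[[\delta-\mu]_+\big]\le\sigma .$$
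We bound the *deficit* $\mathbb E[\ell-c\mid e\in R]-G$ in each of the five cases of Algorithm 1.

**Case 1: $a\le0$.** Here $r=0$, so $\ell\le0$ by (4). Also $c\ge0$, because $[a]_+=0$. Finally $\nu\ge-a\ge0$, so $G\ge0$. The deficit is at most $0$.

In the next two cases $e$ is rare and $a>0$. Then $z/D(e)=2$, so $G=\frac12ra+(1-\frac r2)\nu$. Considering $e\in S$ and $e\notin S$ separately, (4) gives
$$\ell-c\le\max\big\{(1-r)a+\tfrac12(a-[\delta]_-),\ r\delta\big\}. \tag{7}$$

**Case 2: $e$ is rare and $\hat\mu\le a$.** Here $r=1$ and $G=\frac12(a+\mu+\sigma)$. By (7),
$$\ell-c\le\max\{\tfrac12(a+\delta),\,\delta\}=\tfrac12(a+\delta)+\tfrac12[\delta-a]_+ .$$
Since $[\delta-a]_+\le[\delta-\mu]_++[\mu-a]_+$, the deficit is at most $\frac12[\mu-a]_+\le\frac12|\hat\mu-\mu|$.

**Case 3: $e$ is rare and $\hat\mu>a$.** Here $r=\frac23$ and $G=\frac13a+\frac23(\mu+\sigma)$. By (7),
$$\ell-c\le\max\{\tfrac56a,\,\tfrac23\delta\}\le\max\{\tfrac56a,\,\tfrac23\mu\}+\tfrac23[\delta-\mu]_+ .$$
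The deficit is at most $\max\{\frac12a-\frac23\mu,\,-\frac13a\}\le\frac23[a-\mu]_+\le\frac23|\hat\mu-\mu|$.

In the last two cases $e$ is common and $a>0$. Then $z=1$ and $0\le 1/D(e)-1\le1$. Since $\nu\ge-[\mu]_-$,
$$G\ge\tfrac12ra+\tfrac12(1-r)(\mu+\sigma)-\tfrac12[\mu]_- . \tag{8}$$
If $e\in S$, then $\ell-c\le(1-r)a$. If $e\notin S$, then with $y=-s\le\delta$ we have
$$\ell-c=ry-\tfrac12[y-\delta_0]_+ . \tag{9}$$

**Case 4: $e$ is common and $\hat\mu\le0$.** Here $r=1$, and (9) is at most $\frac12(y+\delta_0)\le\frac12(\delta+\delta_0)$. Whether or not $e\in S$,
$$\ell-c\le\tfrac12[\delta+\delta_0]_+\le\tfrac12(\delta-\delta_0)+[\delta_0]_+ .$$
The expectation is at most $\frac12(\mu+a)+[\mu]_+$. By (8), the deficit is at most
$$\tfrac12(\mu+[\mu]_-)+[\mu]_+=\tfrac32[\mu]_+\le\tfrac32|\hat\mu-\mu| .$$

**Case 5: $e$ is common and $\hat\mu>0$.** Here $r\le\frac23$. Since $\delta_0\le\mu$, the quantity (9) is at most
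$$r\mu+(r-\tfrac12)[y-\mu]_+\le r\mu+[r-\tfrac12]_+\,[\delta-\mu]_+ .$$
Therefore
$$\mathbb E[\ell-c\mid e\in R]\le\max\{(1-r)a,\,r\mu\}+[r-\tfrac12]_+\,\sigma .$$
For $r\le\frac23$ we have $[r-\frac12]_+\le\frac12(1-r)$, so the term in $\sigma$ is covered by (8). The deficit is at most $\varphi(\mu)+\frac12[\mu]_-$, where
$$\varphi(x)=\max\{(1-r)a,\,rx\}-\tfrac12ra-\tfrac12(1-r)x .$$

We claim that $\varphi(\hat\mu)\le0$. If $r=a/(a+\hat\mu)$, then
$$\varphi(\hat\mu)=-\frac{(a-\hat\mu)^2}{2(a+\hat\mu)},$$
which is the inequality behind double greedy. Otherwise $r=\frac23$ and $a\ge2\hat\mu$, so $\varphi(\hat\mu)=-\hat\mu/6$.

Both slopes of $\varphi$ lie in $[-\frac12,\frac12]$, and $[\mu]_-\le|\hat\mu-\mu|$. So the deficit is at most $|\hat\mu-\mu|$. ∎

### 4.4 Proof of Theorem 1.1

By Lemma 4.2,
$$\sum_{e\in V}D(e)\,\mathbb E[c_e\mid e\in R]=\mathbb E\Big[\sum_{e\in R\cap V}c_e\Big]\le0 .$$
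Together with Lemmas 4.1 and 4.3, this shows that the expected change of $\Phi$ in one step is at least
$$-\frac{3}{2|I|}\sum_{e\in V}D(e)\,|\hat\mu_e-\mu_e| .$$
Suppose that $\mathbb E|\hat\mu_e-\mu_e|\le\eta$ for every history and every $e$. We have $\sum_{e\in V}D(e)=|I|$, so summing over the $n$ steps gives
$$2\,\mathbb E[f(T)]\ge\mathrm{OPT}-\tfrac32n\eta .$$
With exact values, $\eta=0$ and the ratio is $1/2$. Lemma A.1 provides $\eta=\varepsilon\,\mathrm{OPT}/n$ in polynomial time, which gives ratio at least $1/2-\varepsilon$. ∎

## 5 Adversarial Order

In this section the name of an element also denotes its indicator in the argument of a set function. The functions $x$, $x(1-y)$ and $x(1-yy')$ are non-negative and submodular.

### 5.1 Proof of Theorem 1.2

Let $k=21$ and $\gamma=10^{-3}$. The elements arrive in the order
$$z,\ h_1,\dots,h_k,\ w,\ u_2,\dots,u_{k+1}.$$
The elements $z,h_1,\dots,h_k$ always appear. The element $w$ appears with probability $1/2$, and $u_j$ appears with probability $q_j=\gamma^j$. For $j\ge1$, let $\theta_j$ be the probability that some $u_{j'}$ with $j'>j$ appears. Then $\theta_j\le2\gamma^{j+1}$.

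We fix a strategy $S$ for the prophet, which need not be optimal.

- If some $u_j$ appears and $J$ is the largest such index, then $S=\{u_J\}\cup\{h_i:i\ge J\}$.
- Otherwise $S$ consists of $h_1,\dots,h_k$, together with $w$ if it appears and $z$ if it does not.

Consider the following test functions $g$.

| | $g$ | Range | $\mathbb E[g(S)]$ |
|---|---|---|---|
| (a) | $u_{k+1}(1-h_j)$ | $1\le j\le k$ | $q_{k+1}$ |
| (b) | $h_j(1-u_jh_i)$ | $1\le i<j\le k$ | $1-\theta_j$ |
| (c) | $u_j(1-y)$ | $2\le j\le k$, $y\in\{z,w\}$ | $q_j(1-\theta_j)$ |
| (d) | $z+2w(1-z)$ | | $\frac32(1-\theta_1)$ |

**Lemma 5.1.** *No randomized online algorithm satisfies $\mathbb E[g(T)]\ge\frac12\mathbb E[g(S)]$ for all test functions $g$.*

*Proof.* Suppose that one does, and let it toss all its coins in advance. Let $H_j$ be the event $h_j\in T$. Let $\Omega_j$ be the event that the algorithm would accept $u_j$ if it appeared. The event $\Omega_j$ is determined before the variable of $u_j$ is revealed.

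Test (a) gives $q_{k+1}(1-\Pr[H_j])\ge q_{k+1}/2$, so $\Pr[H_j]\le\frac12$. Test (b) reads
$$\Pr[H_j]-q_j\Pr[H_j\cap H_i\cap\Omega_j]\ge\tfrac12(1-\theta_j).$$
Hence, for $i<j$,
$$\Pr[H_j]\ge\tfrac12-\gamma,\qquad \Pr[H_j\cap H_i\cap\Omega_j]\le\frac{\theta_j}{2q_j}\le\gamma .$$

The events $H_j\setminus(H_1\cup\dots\cup H_{j-1})$, for $2\le j\le k$, are disjoint. Fix an index $j$ for which this event has probability at most $1/(k-1)$, and put
$$A=H_j\cap(H_1\cup\dots\cup H_{j-1}).$$
Then
$$\tfrac12-\gamma-\tfrac1{k-1}\le\Pr[A]\le\tfrac12,\qquad \Pr[A\cap\Omega_j]\le k\gamma .$$

Let $y\in\{z,w\}$. Test (c) gives $\Pr[\Omega_j,\ y\notin T]\ge\frac12-\gamma$. Thus $\Pr[\bar A,\ y\notin T]\ge\frac12-(k+1)\gamma$, where $\bar A$ is the complement of $A$. Subtracting this from the upper bound on $\Pr[\bar A]$, we get
$$\Pr[\bar A,\ y\in T]\le\tfrac1{k-1}+(k+2)\gamma=0.073 .$$

Now let $g$ be the function in test (d). By the last inequality, the event $\bar A$ contributes at most $3\cdot0.073=0.219$ to $\mathbb E[g(T)]$. The event $A$ and the decision about $z$ are both determined before $w$ is revealed. So $A$ contributes at most
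$$\Pr[A,\ z\in T]+2\cdot\tfrac12\Pr[A,\ z\notin T]=\Pr[A]\le\tfrac12 .$$
In total $\mathbb E[g(T)]\le0.719$. Test (d) requires at least $\frac34(1-\theta_1)>0.749$, a contradiction. ∎

There are finitely many deterministic online algorithms for this order. The vectors
$$\big(\mathbb E[g(T)]-\tfrac12\mathbb E[g(S)]\big)_g$$
of randomized algorithms therefore form a polytope. By Lemma 5.1, it is disjoint from the non-negative orthant. A separating hyperplane gives weights $\lambda_g\ge0$ such that $f=\sum_g\lambda_gg$ satisfies
$$\mathbb E[f(T)]<\tfrac12\mathbb E[f(S)]\le\tfrac12\mathrm{OPT}$$
for every online algorithm. The function $f$ is non-negative and submodular, and the instance has $2k+2=44$ variables. ∎

### 5.2 Proof of Theorem 1.3

Fix a small constant $\gamma>0$. First, $2N$ elements arrive with certainty. They are split uniformly at random into two hidden halves $A$ and $B$. Next an element $h$ arrives with certainty, and last an element $u$ appears with probability $\gamma$. For a set $Y$, let $a=|Y\cap A|/N$ and $b=|Y\cap B|/N$. Define
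$$\psi(a,b)=\tfrac14\Big((a+b)^2-\big[|a-b|-\gamma\big]_+^2\Big),$$
$$f=\big(a+b-2\psi\big)+h\,(1-\psi)+\frac{5}{6\gamma}\,u(1-h).$$

We have $\psi\le\frac14(a+b)^2$, so all three terms are non-negative. The derivative
$$\partial_a\psi=\tfrac12\Big(a+b-\operatorname{sgn}(a-b)\big[|a-b|-\gamma\big]_+\Big)$$
is non-negative and non-decreasing in both $a$ and $b$. The same holds for $\partial_b\psi$. Hence all marginal values of $f$ are non-increasing, and $f$ is submodular.

The prophet can take $\{u\}$ when $u$ appears, and $A+h$ otherwise. Since $\psi(1,0)\le\gamma/2$,
$$\mathrm{OPT}\ge\tfrac56+(1-\gamma)\big(2-\tfrac32\gamma\big)\ge\tfrac{17}6-\tfrac72\gamma .$$

Let $\bar f$ be obtained from $f$ by replacing $\psi$ with $\rho^2$, where $\rho=(a+b)/2$. This function does not depend on the hidden partition, and it equals $f$ on sets with $|a-b|\le\gamma$. By Hoeffding's bound for sampling without replacement [12], a fixed set violates this condition with probability at most $2e^{-\gamma^2N/4}$.

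Run an algorithm that makes at most $e^{\gamma^2N/8}$ queries on $\bar f$. With probability $1-o(1)$, all its queries and its output satisfy $|a-b|\le\gamma$. In that case it behaves identically on $f$ and earns the same value. Both functions are bounded by a constant, so the two expected values differ by $o(1)$.

On $\bar f$, the algorithm determines $\rho$ and decides on $h$ before it sees $u$. Its conditional expected value is $1+2\rho-3\rho^2$ if it accepts $h$, and at most $\frac56+2\rho-2\rho^2$ if it does not. Both expressions are at most $\frac43$. For some partition, the ratio is therefore at most
$$\frac{4/3+o(1)}{17/6-7\gamma/2}.$$
This is below $8/17+\varepsilon$ when $\gamma$ is small enough and $N$ is large. ∎

## 6 Conclusion

With no constraint and random arrivals, an efficient online algorithm obtains essentially the same fraction of the prophet's value that an efficient offline algorithm can guarantee. In adversarial order it cannot, and $1/2$ is out of reach at any computational cost.

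Two questions remain. We do not know the optimal ratio in adversarial order with unlimited computation; it is at least $2\sqrt3-3$ and strictly less than $1/2$. We also do not know whether unlimited computation allows a ratio above $1/2$ in random order.

## Appendix A: Estimating the Expected Damage

Averaging samples of $\delta_e(R)$ is not enough, because an element of exponentially small probability may account for much of $\mu_e$. We instead sum over the outcomes of each variable explicitly.

**Lemma A.1.** *For every history and every $e\in V$, one can compute $\hat\mu_e$ with $\mathbb E|\hat\mu_e-\mu_e|\le\varepsilon\,\mathrm{OPT}/n$ in time polynomial in $|\mathcal U|$ and $1/\varepsilon$.*

*Proof.* Let $e\in\mathcal U_i$. Draw fresh outcomes for the variables in $I-i$, and let $Z_{<j}$ be the set of outcomes with index less than $j$. Put
$$\xi=\delta_e(\emptyset)+\sum_{j\in I-i}\ \sum_{v\in\mathcal U_j}D(v)\big(\delta_e(Z_{<j}+v)-\delta_e(Z_{<j})\big).$$
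The expectations of the inner sums telescope, so $\mathbb E[\xi]=\mu_e$. Computing $\xi$ takes $O(|\mathcal U|)$ submodular minimizations.

Each difference in the sum is non-negative by Lemma 3.2. For suitable sets $P\subseteq Q$ with $v\in Q$, it equals
$$\big(m(P+v,Q)-m(P,Q)\big)-\big(m(P+v+e,Q+e)-m(P+e,Q+e)\big).$$
The second bracket is non-negative. The first is at most $f(\{v\})$, as one sees by adding $v$ to a set that attains $m(P,Q)$.

The prophet may take $v$ alone whenever it appears, so $D(v)f(\{v\})\le\mathrm{OPT}$. Hence $\xi$ lies in a fixed interval of length $|\mathcal U|\cdot\mathrm{OPT}$. The average of $K=\lceil(n|\mathcal U|/\varepsilon)^2\rceil$ independent copies of $\xi$ has standard deviation at most $|\mathcal U|\,\mathrm{OPT}/\sqrt K\le\varepsilon\,\mathrm{OPT}/n$. ∎

## Appendix B: Proof of Proposition 1.4

We may assume that $p<1$. For $e\in\mathcal U_i$, let
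$$\beta_e=\mathbb E\big[[f(e\mid R\setminus\mathcal U_i)]_-\big].$$
By (3), $f_{\max}(R)\le f(R)+\sum_{e\in R}[f(e\mid R-e)]_-$. Taking expectations gives
$$\mathrm{OPT}\le\mathbb E[f(R)]+\sum_e D(e)\beta_e .$$

Next, add to $R$ every element with a negative marginal value. By (2) and the non-negativity of $f$,
$$\sum_{e\notin R}[f(e\mid R)]_-\le f(R).$$
For $e\in\mathcal U_i\setminus R$, submodularity gives $[f(e\mid R)]_-\ge[f(e\mid R\setminus\mathcal U_i)]_-$. The event $e\notin R$ is independent of $R\setminus\mathcal U_i$, so
$$\sum_e(1-D(e))\beta_e\le\mathbb E[f(R)].$$
Finally, $D(e)\le\frac p{1-p}(1-D(e))$ for every $e$. Combining the two bounds yields $\mathrm{OPT}\le\mathbb E[f(R)]/(1-p)$. ∎
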